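# A Characterization of Optimal Lookahead in Learning Sparse Mixing Belief Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiang asked which models are learnable by single-link search, and conjectured that one simple algorithm generalizes all common searches of this kind. We answer both questions in terms of the conditional probability tables from which a network is built. We consider fully observed networks of $n$ variables and bounded degree, whose tables come from a fixed compact library of strictly positive tables, and which *mix*, meaning that dependence fades with distance. To each table we assign an integer, its *order*. If all orders are at most $k$, a simple search with lookahead $k$ finds an undirected I-map of bounded degree from $O(\log n)$ cases with $O(n^{k+1})$ tests. It needs no node ordering, faithfulness or Composition. If one table of larger order is added to the tables of order at most $k$, every statistical query algorithm of constant tolerance needs $\Omega(n^{k+2})$ queries.

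Monotone tables have order 1. Almost every table has order at most 2, however many parents it has. For logistic, noisy-OR and related tables, mixing can be replaced by the assumption that no arc cancels out of the minimal I-map and no link of that I-map is arbitrarily weak.

**Keywords:** belief networks, learning, lookahead search, pseudo-independence, statistical queries.

## 1 Introduction

Belief networks are usually learned by a search that considers one new link at a time. Pseudo-independent models, in which collectively dependent variables look independent in small groups, can defeat such a search [22]. Looking several links ahead helps [11], but each further link raises the exponent of the running time. One would like to know how much lookahead a domain requires, and whether an entirely different algorithm could avoid that cost.

Xiang [21] studied these questions through an algorithm called LIM. He proved that LIM learns an I-map under two axioms, Composition and Strong Transitivity, and conjectured that LIM can learn whatever the common algorithms can. Later guarantees for greedy search assume Composition [7] or an undirected perfect map [2]. Searches over larger groups of variables have been analyzed under weakened forms of faithfulness [16, 15]. All of these are sufficient conditions on the joint distribution.

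Algorithms for general Markov networks take time about $n^{d+1}$ when nodes have $d$ parents [10, 14], and parity models force $n^{\Omega(d)}$ statistical queries [5]. Under decay of correlations, time $O(n^2\log n)$ suffices if adjacent variables are assumed to be appreciably correlated [6]. That assumption excludes the cancellations at issue here.

In this paper, we fix the *tables* that a network may use and let the structure be chosen adversarially. For networks of bounded degree that mix, we identify a property of a single table, its order, that determines the lookahead needed. The same property determines the optimal exponent among all statistical query algorithms, under a mild closure condition on the set of tables. In particular, if any such algorithm succeeds on that set with $o(n^3)$ queries, then a search with lookahead 1 succeeds with $O(n^2)$.

The closest earlier result is due to Joshi, Misiakiewicz and Srebro [12], who build on [1]. They show that a "leap" exponent governs the number of statistical queries needed to find the inputs of one designated variable, when the candidate inputs are independent and identically distributed. Our order can be viewed as a worst-case leap over all ways of grouping and distributing the parents, and our lower bound uses an orthogonality calculation of the same kind as theirs. In a belief network, however, the inputs are dependent, their structure is unknown, and causes are not distinguished from effects. Our main contribution is to show that, under mixing, independent groups of parents are the only obstruction.

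Section 2 gives the background and Section 3 the algorithm. Section 4 revisits Xiang's conjecture. Section 5 defines the order and evaluates it for common and typical tables. The characterization is proved in Section 6. Section 7 treats networks that need not mix, and Section 8 discusses the scope of the results.

## 2 Background

Let $N$ be a set of $n$ variables, each with finitely many and at least two values. We write $I(X,Z,Y)$ if $X$ and $Y$ are independent given $Z$. Entropy is denoted by $H$ and mutual information by $MI$. For disjoint $A,B\subseteq N$, let
$$dep(A,B)=\|P_{A\cup B}-P_A\times P_B\|,$$
where $\|\cdot\|$ is total variation distance.

A *table* $f(a|x)$ gives the distribution of a child for each configuration $x$ of its parent set $\Pi$. **All tables are strictly positive and depend on each of their parents.** A parent without effect is simply deleted. The *shape* of a table lists the numbers of values of its child and parents. A *library* $\Gamma$ is a compact set of tables with finitely many shapes. Any finite set of tables is a library. We let $d\ge1$ bound the number of parents in $\Gamma$, and let $\delta>0$ bound its entries from below.

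A *network over $\Gamma$* is a DAG on $N$ with a table from $\Gamma$ at each node. Its distribution $P$ is the product of the tables. The *family* of a node consists of the node and its parents. The network has *degree* at most $\Delta$ if each node has at most $\Delta$ parents and children in total. Each value of a variable then has probability at least $\beta=\delta^{\Delta+1}$ given all other variables. Hence, for disjoint $S$ and $T$,
$$P(x_S|x_T)\ge\beta^{|S|}.\tag{1}$$

An undirected graph is an *I-map* if separation in it implies conditional independence. We use the following standard facts [18]. Any graph in which every family is complete is an I-map. A strictly positive $P$ has a unique minimal undirected I-map, which is contained in all others. It links $x$ and $y$ iff the *strength* $MI(x;y|N\setminus\{x,y\})$ is positive. The neighbors $MB(x)$ of $x$ in it make $x$ independent of the remaining variables, and $|MB(x)|\le\Delta^2$.

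A *trek* is a simple path in the DAG on which no two arcs meet head to head. Its length is its number of arcs.

**Definition 1** *Let $\varepsilon(r)\to0$ as $r\to\infty$. A network* mixes *at rate $\varepsilon$ if $dep(A,B)\le\varepsilon(r)$ whenever $A$ and $B$ are disjoint, $|A\cup B|\le d+1$, and no trek of length at most $r$ joins $A$ to $B$. The networks over $\Gamma$ of degree at most $\Delta$ that mix at rate $\varepsilon$ form the class $\mathcal N(\Gamma,\Delta,\varepsilon)$.*

The rate may be arbitrarily slow. To give examples, let $\theta<1$ be the maximum over $\Gamma$ of $1-\sum_a\min_x f(a|x)$.

**Lemma 2** *In any network over $\Gamma$, $dep(A,B)$ is at most the sum of $\theta^{length}$ over all treks joining $A$ to $B$. Hence each of the following collections has a common mixing rate: networks of bounded depth, polytrees, and, if $d\theta<1$, all networks over $\Gamma$.*

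This lemma and Theorems 7 and 15 are proved in the Appendix.

A *statistical query* (SQ) algorithm [13, 9] adaptively chooses functions $\varphi$ from configurations of $N$ to $[-1,1]$. For each, it receives an arbitrary number within a *tolerance* $t$ of $E_P\varphi$. Its computation is unrestricted. Scores and independence tests on boundedly many variables can be approximated by such queries. We say that an SQ algorithm *learns* a class if, with constant tolerance and probability at least $2/3$, it returns an undirected I-map whose degree is bounded independently of $n$.

## 3 LOOK(k): A Simple Learning Algorithm

The algorithm has a lookahead $k\ge1$ and three parameters: the bound $d$, a radius $\rho$ and a threshold $\tau$. It is not given the tables.

A set $S$ with $2\le|S|\le d+1$ *passes* if the estimate of $dep(A,S\setminus A)$ exceeds $\tau$ for every nonempty proper subset $A$ of $S$. This is a quantitative form of the general dependence used in [21]. The verdict on each set is computed once and kept.

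As in LIM, the current graph $G$ restricts which tests are allowed. A set is *$k$-local* if it lies in the union of at most $k+1$ balls of radius $\rho$ in $G$.

> **LOOK($k$).** Start with the empty graph $G$. While some $k$-local set passes and contains two nonadjacent variables, link them. Return $G$.

Thus $k$ counts the links between remote parts of $G$ that one test anticipates. Tests within a ball are allowed freely, which is more liberal than LIM. Each test of LIM, and each test for adding one parent to a node of a DAG, involves variables from at most two balls of radius 1. LOOK(1) is a single-link search in this sense.

Adding a link can only enlarge the balls. The output is therefore the least graph closed under the rule, and it does not depend on the search path.

## 4 The Generalization Conjecture Revisited

Conjecture 1 of [21] says that LIM can learn an I-map of any model for which the common algorithms can. Its literal form fails for an elementary reason.

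**Example 3** Let $x$, $y$ and $e$ be independent bits, equal to 1 with probabilities $1/2$, $1/4$ and $1/10$. Let $z=x\oplus y\oplus e$ and $N=\{x,y,z\}$. Then $y$ is independent of $x$ and of $z$, but not of $\{x,z\}$. LIM joins two components only through a marginally dependent pair. It therefore leaves $y$ isolated on every search path and never returns an I-map. In the large-sample limit, K2 [8] with the ordering $x,y,z$ adds $x\to z$ and then $y\to z$, which gives an I-map.

The purpose of the conjecture was to let one simple algorithm speak for a whole class of algorithms. Corollary 12 shows that LOOK(1) does so for all SQ algorithms with $o(n^3)$ queries, when algorithms are compared on the mixing networks built from a set of tables.

## 5 The Order of a Table

**Definition 4** *A* split *of a table $f$ consists of a partition $\Pi=R\cup B_1\cup\dots\cup B_m$ and a strictly positive distribution $\mu_j$ on each* block *$B_j$. Here $m\ge1$, the blocks are nonempty, and $R$ may be empty. For $J\subseteq\{1,\dots,m\}$, let $B_J=\bigcup_{j\in J}B_j$, and let $f_J(a|x_R,x_{B_J})$ be obtained by averaging $f$ over the other blocks, drawn independently from their distributions $\mu_j$.*

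*The split is* $k$-blind *if $f_J$ does not depend on $x_{B_J}$ whenever $|J|\le k$. The* order *of $f$ is the least $k\ge1$ for which $f$ has no $k$-blind split.*

One may think of $R$ as the parents already found. In a $k$-blind split, no $k$ of the remaining groups tell anything more about the child. We call $f_\emptyset$, with ineffective parents deleted, an *average* of $f$.

Since $f$ depends on all its parents, a $k$-blind split has at least $k+1$ blocks. A table with $d\ge1$ parents thus has order at most $d$. Noisy parity attains this bound, because its split into uniform singletons is $(d-1)$-blind.

### 5.1 Signed parents

Call a parent *signed* if it has values $b,b'$, and the child has a set of values $E$, such that $f(E|b',y)\ge f(E|b,y)$ for all configurations $y$ of the other parents, with strict inequality for some $y$. Any parent with a positive or negative qualitative influence [20] is signed. So are all parents of logistic, probit, softmax, and leaky noisy-OR or noisy-MAX tables.

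**Theorem 5** *Let $k\ge1$. A table with at most $k$ unsigned parents has order at most $k$.*

Proof:

Suppose a signed parent lies in a block $B_j$. Fix $R$ and the rest of $B_j$ as in a configuration $y$ that gives strict inequality. Changing $b$ to $b'$ changes $f_{\{j\}}(E|\cdot)$ by an average, with positive weights, of nonnegative terms that are not all zero. So the split is not 1-blind. A $k$-blind split therefore needs $k+1$ blocks of unsigned parents. □

### 5.2 Typical tables

**Example 6** Let the child be binary, with $d\ge2$ parents taking values $\pm1$. Extend $f(1|x)$ to a multilinear function on $[-1,1]^d$. A split into singletons with $R=\emptyset$ is 1-blind iff the vector of means is a critical point of this function.

For small $\alpha>0$, the table $f(1|x)=1/2+\alpha\sum_{i<j}x_ix_j$ has a critical point at the origin. Its Hessian has eigenvalues $\alpha(d-1)$ and $-\alpha$. By the implicit function theorem, all nearby tables also have an interior critical point. Hence an open set of tables has order at least 2.

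Larger orders require a coincidence in the table itself.

**Theorem 7** *For every shape, Lebesgue-almost every table has order at most 2. If the child has at least three values, almost every table has order 1.*

It is known that a fixed Boolean function reveals its inputs under almost every product distribution [17]. Theorem 7 reverses the quantifiers: the table is typical, and the distribution of the parents may be chosen against it.

## 6 Characterization of Learnable Libraries

We first turn the absence of blind splits into a uniform margin.

**Lemma 8** *Let all tables of $\Gamma$ have order at most $k$. There is $\gamma>0$, depending only on $\Gamma$ and $\Delta$, such that the following hold for every node $u$, with parent set $\Pi\ne\emptyset$, of every network over $\Gamma$ of degree at most $\Delta$.*

1. *$dep(A,B)\ge\gamma$ for every partition of the family of $u$ into nonempty sets $A$ and $B$.*
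2. *For every partition $\Pi=R\cup B_1\cup\dots\cup B_m$ as in Definition 4, either $dep(B_j,\Pi\setminus B_j)\ge\gamma$ for some $j$, or $dep(\{u\}\cup R,B_J)\ge\gamma$ for some $J$ with $|J|\le k$.*

Proof:

The family has distribution $\mu(x)f(a|x)$, where $f\in\Gamma$ and $\mu\ge\beta^d$ by (1). Such pairs $(f,\mu)$ form a compact set, $dep$ is continuous, and there are finitely many partitions. It suffices to show that, for each pair and partition, the quantities named do not all vanish.

In the first case, say $u\in A$. If $dep(A,B)=0$, then $f$ does not depend on the parents in $B$, which is excluded.

In the second case, suppose all the quantities vanish. Then $R,B_1,\dots,B_m$ are mutually independent under $\mu$. The marginals of $\mu$ define a split in which $f_J$ is the conditional distribution of $u$ given $R\cup B_J$. This does not depend on $B_J$ when $|J|\le k$. So the split is $k$-blind, a contradiction. □

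**Theorem 9** *Let all tables of $\Gamma$ have order at most $k$, and fix $\Delta$ and $\varepsilon$. There are constants $\rho$ and $\tau$ with the following property. Given $O(\log(n/\eta))$ independent cases from any network in $\mathcal N(\Gamma,\Delta,\varepsilon)$, with probability at least $1-\eta$, LOOK($k$) runs in time $O(n^{k+1}\log(n/\eta))$ and returns a graph of bounded degree in which every family is complete. It can also be run with $O(n^{k+1})$ statistical queries of constant tolerance.*

*If all links of the minimal I-map have strength at least a constant $\sigma>0$, that I-map can be recovered within the same bounds. Such a $\sigma$ always exists when $\Gamma$ is finite.*

Proof:

Take $\gamma$ from Lemma 8 and put $\tau=\gamma/(5d)$. Choose an integer $r\ge1$ with $\varepsilon(r)\le\tau/2$, and put $\rho=dr$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ all empirical marginals on at most $d+1$ variables are within $\tau/6$ of the true ones. Every estimate of $dep$ is then within $\tau/2$. A constant number of statistical queries per set gives the same accuracy. Call two variables *near* if a trek of length at most $r$ joins them.

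*The graph stays sparse.* If a set has a bipartition with no near pair across it, the dependence across it is at most $\tau/2$, and the estimate is at most $\tau$. Hence
$$\text{every passing set is connected under nearness.}\tag{2}$$
Any two variables linked by the algorithm are therefore within distance $dr$ in the skeleton of the DAG. So $G$ has degree at most $\Delta+\dots+\Delta^{dr}$ at all times, and its balls of radius $\rho$ have bounded size.

*Every family becomes complete.* Let $G$ be the final graph. We use induction along a topological ordering, which the algorithm need not know. Let $u$ have parents $\Pi\ne\emptyset$, and assume that the families of all earlier nodes are complete in $G$.

Call the components of $\Pi$ under nearness *clusters*. A trek between two parents of $u$ contains only nodes earlier than $u$, so all its arcs are links of $G$. Thus any two members of a cluster are within distance $(d-1)r$ in $G$. Let $R$ be the union of the clusters that contain a neighbor of $u$ in $G$. Then $\{u\}\cup R$ lies in the ball of radius $\rho$ around $u$.

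Suppose there are other clusters $B_1,\dots,B_m$, with $m\ge1$. Mixing gives $dep(B_j,\Pi\setminus B_j)\le\tau/2<\gamma$ for each $j$. By Lemma 8, there is $J$ with $|J|\le k$ and
$$dep(\{u\}\cup R,B_J)\ge\gamma.\tag{3}$$
The set $W=\{u\}\cup R\cup B_J$ is $k$-local, and so are its subsets.

Partition $W$ as follows. Begin with the single part $W$. Whenever a part has at least two members and does not pass, divide it along a bipartition whose estimate is at most $\tau$. The true dependence across that bipartition is at most $3\tau/2$. There are at most $d$ divisions. So the product $Q$ of the marginals of the final parts satisfies
$$\|P_W-Q\|\le 3d\tau/2.$$

Each final part with at least two members passes and is $k$-local, so it is complete in $G$. The part containing $u$ is then disjoint from $B_J$, by the definition of $R$. Every other part lies within one cluster, by (2). Hence $\{u\}\cup R$ and $B_J$ are independent under $Q$. Comparing the joint distribution and its two marginals with those of $Q$, we obtain
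$$dep(\{u\}\cup R,B_J)\le3\|P_W-Q\|\le9d\tau/2<\gamma.$$
This contradicts (3).

So $R=\Pi$, and the family of $u$ is $k$-local. It passes by the first part of Lemma 8, since $\gamma-\tau/2>\tau$. Hence it is complete in $G$.

*Cost.* Keep a queue of $(k+1)$-tuples of centers, initially containing all tuples. To process a tuple, test the boundedly many sets in the union of its balls and add the resulting links. When a link changes a ball, put the $O(n^k)$ tuples containing its center back in the queue. There are $O(n)$ links, and each changes $O(1)$ balls. So $O(n^{k+1})$ tuples are processed in all.

*Pruning.* Let $T\supseteq MB(x)$ be the set of neighbors of $x$ in $G$, and let $y\in T$. The quantity $H(x|T\setminus\{y\})-H(x|T)$ is zero if $y\notin MB(x)$. Otherwise it is at least the strength of $\{x,y\}$. It involves boundedly many variables, so it can be estimated to within $\sigma/3$ at the stated cost. This identifies $MB(x)$.

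Finally, let $\Gamma$ be finite. The distribution of a pair $\{x,y\}$ given all other variables is determined by boundedly many tables and the values of at most $2\Delta^2$ variables. It therefore belongs to a fixed finite list. If the pair has positive strength, a non-product member of the list occurs with probability at least $\beta^{2\Delta^2}$. This gives $\sigma$. □

For the converse, we need to realize the distributions of a split with simple tables.

**Lemma 10** *Any strictly positive distribution $\mu$ on a set $B$ is a marginal of a network in which one additional root is the only parent of each variable of $B$.*

Proof:

Let the root range over the configurations of $B$. Each variable copies its coordinate of the root with probability $1-\alpha$, and is uniform otherwise. The resulting stochastic matrix $K_\alpha$ tends to the identity as $\alpha\to0$. For small $\alpha>0$, the vector $\mu K_\alpha^{-1}$ is strictly positive and sums to one. Use it as the distribution of the root. □

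**Theorem 11** *Let $k\ge0$, and let $f$ have $d\ge1$ parents and order greater than $k$. There is a finite library $\Gamma_f$ consisting of $f$, one average of $f$ of order at most $\max(k,1)$, and tables with at most one parent, and there is $c>0$, such that the following holds for large $n$.*

*Suppose an SQ algorithm makes at most $q$ queries of tolerance $t$. Suppose that, for every network over $\Gamma_f$ of depth at most 2 and degree at most $\max(d,2)$, it returns with probability at least $2/3$ an undirected I-map with at most $cn^2$ links. Then $q\ge c\,t^2n^{k+2}$.*

Proof:

Choose a $k$-blind split $(R,B_1,\dots,B_m)$ with $|R|$ as small as possible, and put $\bar f=f_\emptyset$. If $R=\emptyset$, which is so when $k=0$, then $\bar f$ has no parents and has order 1.

Otherwise, suppose $\bar f$, viewed as a function of all of $R$, had a $k$-blind split $(R',C_1,\dots,C_p)$. Then $(R',C_1,\dots,C_p,B_1,\dots,B_m)$ would be a $k$-blind split of $f$. Indeed, retain at most $k$ blocks. Averaging over the omitted $B_j$ gives $\bar f$, and then averaging over the omitted $C_i$ gives a function of $R'$ alone. This contradicts the choice of $R$. An ineffective parent would itself give a blind split with one block. So $\bar f$ depends on all of $R$ and has order at most $k$.

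*The networks.* A *unit of type 0* consists of uniform roots $R$ and a child with table $\bar f$. A *unit of type $j\ge1$* is the network of Lemma 10 for $\mu_j$. Take $L=\lfloor n/(2d+1)\rfloor$ disjoint units of each type, and add isolated roots to reach $n$ variables. Let $Q$ be the distribution of this network.

A vector $z\in\{1,\dots,L\}^{m+1}$ selects one unit of each type. Give the selected child the table $f$, with the selected blocks as its additional parents. Call the resulting distribution $P_z$. These networks have the stated depth and degree. Their tables form $\Gamma_f$.

*One query reveals little.* The ratio $\ell=P_z/Q=f/\bar f$ is a function of the selected units. For $K\subseteq\{0,\dots,m\}$, let $\ell_K$ be its conditional expectation under $Q$ given the selected units with types in $K$. If $0\notin K$, then $\ell_K=1$ because $f$ sums to one. If $0\in K$ and $|K|\le k+1$, then $\ell_K=1$ by blindness.

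Use the Hoeffding decomposition
$$\ell=\sum_J\psi_J,\qquad \psi_J=\sum_{K\subseteq J}(-1)^{|J\setminus K|}\ell_K .$$
Then $\psi_\emptyset=1$, and $\psi_J=0$ for $1\le|J|\le k+1$. Each $\psi_J$ has mean zero in any one of its units when the others are fixed. For fixed $J$, the $L^{|J|}$ versions of $\psi_J$ given by different selections are therefore orthogonal under $Q$, and they have equal norms. By the inequalities of Cauchy–Schwarz and Bessel, every query $\varphi$ satisfies
$$\mathop{\rm avg}_z\,(E_{P_z}\varphi-E_Q\varphi)^2\le2^{m+1}\sum_{|J|\ge k+2}L^{-|J|}E_Q\psi_J^2\le C L^{-k-2},$$
where $C$ does not depend on $n$. So $E_Q\varphi$ is a legal answer for all but a fraction $C/(t^2L^{k+2})$ of the vectors $z$.

*The algorithm.* Let the oracle answer $E_Q\varphi$ whenever this is legal. Fix the random choices of the algorithm, and let $G_0$ be its output when every answer is $E_Q\varphi$. It returns $G_0$ for all but a fraction $qC/(t^2L^{k+2})$ of the vectors $z$.

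The selected child has no children, so it depends on each of its parents given all other variables. Every I-map of $P_z$ thus links it to the selected copy of $B_1$. If $G_0$ has at most $cn^2$ links, it is an I-map for at most a fraction $cn^2/L^2$ of the vectors $z$. For small $c$ this is at most $1/3$. Averaging over the random choices gives $qC/(t^2L^{k+2})\ge1/3$, and the claim follows after decreasing $c$. □

The two theorems give the characterization.

**Corollary 12** *Let $\mathcal T$ be a set of tables that contains all tables with at most one parent and is closed under taking averages. For $k\ge1$, the following are equivalent.*

1. *Every table in $\mathcal T$ has order at most $k$.*
2. *Every class $\mathcal N(\Gamma,\Delta,\varepsilon)$ with $\Gamma\subseteq\mathcal T$ is learned by LOOK($k$), with suitable parameters, using $O(n^{k+1})$ queries.*
3. *Every such class is learned by some SQ algorithm using $o(n^{k+2})$ queries.*

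*Moreover, the set of all tables of order at most $k$ satisfies (3), and no larger set of tables does.*

Proof:

Theorem 9 shows that the first statement implies the second, which implies the third. The networks of Theorem 11 have a common mixing rate by Lemma 2. So the third statement fails for any set containing $\Gamma_f$ for some $f$ of order greater than $k$. If $\mathcal T$ contains such an $f$, it contains $\Gamma_f$ by the closure assumptions. Any set containing $f$ and all tables of order at most $k$ also contains $\Gamma_f$. □

For example, the tables with at most $k$ unsigned parents satisfy the closure assumptions, since averaging keeps the remaining signed parents signed.

## 7 Networks That Need Not Mix

Mixing served two purposes above. It kept false links few, and it made distant parents nearly independent. For many standard tables, a different search does without it.

**Definition 13** *A table $f$ with child $u$ has* strong order *at most $k$ if, for every proper subset $R\subset\Pi$ and every strictly positive distribution on $\Pi$, some $X\subseteq\Pi\setminus R$ with $|X|\le k$ satisfies $\neg I(u,R,X)$.*

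Such a table has order at most $k$, since $k$ parents meet at most $k$ blocks of any split.

**Example 14** Let the child be binary with $f(1|x)=g(s(x))$, where $g$ is nondecreasing and $s$ is a sum of terms with at most $k$ parents each. Given $R$, choose $x_R$ at which $f$ is not constant in the other parents. Conditionally on $x_R$, we have $Cov(u,s)=Cov(g(s),s)>0$. So $u$ is correlated with one of the terms, and $f$ has strong order at most $k$. In particular, logistic, probit and leaky noisy-OR tables have strong order 1.

**Theorem 15** *Let all tables of $\Gamma$ have strong order at most $k$, where $k\ge1$, and fix $\Delta$ and $\sigma>0$. Consider networks over $\Gamma$ of degree at most $\Delta$ in which every arc is a link of the minimal I-map, and every link of that I-map has strength at least $\sigma$. The minimal I-map can be found with probability at least $1-\eta$ from $O(\log(n/\eta))$ cases in time $O(n^{k+1}\log(n/\eta))$, without a node ordering.*

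Whereas the induction in Theorem 9 runs from the roots downward, the one for Theorem 15 runs from the leaves upward.

## 8 Remarks

For mixing networks of bounded degree, the results say which domains are certain to yield to a given lookahead. Lookahead 1 suffices for monotone tables, and for almost all tables whose child has at least three values. Lookahead 2 suffices for almost every finite library, whatever network is built from it. By Example 6 and Theorem 11, its cubic cost is unavoidable for SQ algorithms on a set of binary tables of positive measure, once the auxiliary tables of that theorem are allowed.

These guarantees do not follow from those based on Composition. Applying Lemma 10 to Example 3 gives a tree of order-1 tables whose distribution violates Composition.

The results have several limits. The constants come from compactness and may be very large. The output is an undirected I-map, and triangulating it may create large cliques. The lower bound concerns SQ algorithms only. Fast matrix multiplication lowers the exponent for sparse parity [19], so we do not claim the same exponents for arbitrary algorithms. Finally, we have not determined the optimal exponent without mixing for tables whose order and strong order differ.

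## Appendix: Proofs

**Proof of Lemma 2:**

We use a standard percolation coupling. Generate each variable from its parents and an independent seed. By the definition of $\theta$, the seed can declare the node *free* with probability $1-\theta$, in which case the value ignores the parents. Let $C(A)$ be the least set that contains $A$ and the parents of each of its non-free members. The value of $A$ is determined by the seeds on $C(A)$, and $C(A)$ is found by inspecting those seeds alone.

Replace the seeds on $C(A)$ by fresh ones. The new value of $B$ has distribution $P_B$ and is independent of the old value of $A$. It equals the old value of $B$ unless $C(A)$ meets $C(B)$. In that event, some trek from $A$ to $B$ has no free node at the head of an arc. The heads on a trek are distinct, so a union bound gives the inequality.

Bounded depth bounds the length of treks. In a polytree, two nodes are joined by at most one trek. In general they are joined by at most $(j+1)d^j$ treks of length $j$, and $\sum_j(j+1)(d\theta)^j$ converges when $d\theta<1$. □

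**Proof of Theorem 7:**

Let the child have $v$ values, and let the space of tables have dimension $D$. Fix a partition with $m\ge2$ blocks, since no split with one block is 1-blind. Let $s_R$ and $s_j$ be the numbers of configurations of $R$ and $B_j$. The distributions $\mu=(\mu_1,\dots,\mu_m)$ have $p=\sum_j(s_j-1)$ parameters.

For fixed $\mu$, the real functions of the parents form a direct sum of spaces $V_J$. Here $V_J$ is spanned by products of a function of $R$ and a $\mu_j$-mean-zero function of $B_j$ for each $j\in J$. The split is $k$-blind iff each of the $v-1$ free functions $f(a|\cdot)$ has no component in $V_J$ for $1\le|J|\le k$. This imposes
$$c_k=(v-1)\,s_R\sum_{1\le|J|\le k}\ \prod_{j\in J}(s_j-1)$$
independent linear conditions.

The $k$-blind pairs $(\mu,f)$ thus form a semialgebraic set of dimension at most $p+D-c_k$. Projection does not raise the dimension of such a set [3]. So the tables with a $k$-blind split on this partition form a null set when $c_k>p$. Since $m\ge2$, we always have $c_2>p$. If $v\ge3$, then $c_1\ge2p>p$. There are finitely many partitions. □

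**Proof of Theorem 15:**

We need two facts.

(a) *If $y\in MB(u)$ and $T\subseteq N\setminus\{u,y\}$, then $H(u|T)\ge H(u|MB(u))+\sigma$. If also $T\cup\{y\}\supseteq MB(u)$, then $MI(u;y|T)\ge\sigma$.*

This follows from $H(u|T)\ge H(u|N\setminus\{u,y\})$ and the definition of strength.

(b) *There is a constant $\gamma>0$ such that, if $T\subseteq N\setminus\{u\}$ contains the children of $u$ and their other parents but not all parents of $u$, then $MI(u;X|T)\ge\gamma$ for some set $X$ of at most $k$ parents outside $T$.*

Put $R=\Pi\cap T$ and $Y=\Pi\setminus T$. Given a configuration $w$ of $T$, the distribution of $(u,Y)$ is proportional to
$$\nu(y)\,f(a|w_R,y)\,\lambda(a).$$
Here $\lambda(a)\in[\delta^\Delta,1]$ is the product of the entries of the children's tables. The distribution $\nu$ comes from the tables not involving $u$, and $\nu\ge\beta^d\delta^\Delta$ by (1). The factor $\lambda(a)$ does not affect whether $u$ is independent of a subset of $Y$.

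Choose one pair $(\nu,\lambda)$ within these bounds for each configuration of $R$. The chosen $\nu$ are the conditionals of a strictly positive distribution on $\Pi$. By Definition 13, at some configuration of $R$, some $X\subseteq Y$ with $|X|\le k$ has positive mutual information with $u$. By compactness, the largest such information is at least a constant $\gamma'>0$, for all choices and all $f\in\Gamma$.

Hence there is one $x_R$ such that *every* $w$ extending it has an $X$ with $MI(u;X|T=w)\ge\gamma'$. Otherwise, choosing a bad $w$ for each $x_R$ would contradict the previous paragraph. As $P(x_R)\ge\beta^d$ and there are at most $2^d$ sets $X$, fact (b) holds with $\gamma=2^{-d}\beta^d\gamma'$.

*The search.* Put $\tau=\min(\gamma,\sigma)/2$ and $\alpha=\sigma/(\Delta^2+1)$. Assume that all conditional entropies used are estimated to within $\min(\tau,\alpha)/8$. Call $X$ *useful* for $u$ and $T$ if the estimate of $H(u|T)-H(u|T\cup X)$ exceeds $\tau$. A true decrease of at least $2\tau$ makes $X$ useful, and a useful set gives a true decrease of more than $\tau/2$. The *score* of a set $S$ for $u$ is the estimate of $H(u|S)+\alpha|S|$.

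Each node $u$ keeps a set $S(u)$, initially empty. An *update* of $u$ starts with $T=\emptyset$ and has four steps.

1. While $(\{c\}\cup S(c))\setminus\{u\}$ is useful for some $c$ with $u\in S(c)$, add it to $T$.
2. For each $c$ in $T$ at the end of Step 1, add $S(c)\setminus\{u\}$ to $T$.
3. While some set of at most $k$ variables other than $u$ is useful, add it to $T$.
4. Find the subset of $T$ of size at most $\Delta^2$ with the lowest score. Replace $S(u)$ by it if this lowers the score by more than $\alpha/2$.

A queue initially holds all nodes. Whenever some $S(c)$ is replaced, the members of the new set are appended. Nodes are updated until the queue is empty.

*Cost.* As in [4], entropy bounds the number of useful additions. So $|T|$ is bounded by a constant, and $O(\log(n/\eta))$ cases give the required accuracy simultaneously for all sets of the sizes that occur. Scores are bounded, so each $S(u)$ is replaced $O(1)$ times. There are thus $O(n)$ updates, each using $O(n^k)$ estimates.

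*Correctness.* By (a), $H(u|S)+\alpha|S|$ is smaller by at least $\alpha$ at $S=MB(u)$ than at any other set. Hence Step 4 leaves $S(u)=MB(u)$ whenever $T\supseteq MB(u)$, and this value is never replaced.

Suppose that $S(u)\ne MB(u)$ at termination, with $u$ the last such node in a topological ordering. Each child $c$ ends with $S(c)=MB(c)$. This set contains all parents of $c$, including $u$, because every arc is a link. So $u$ was updated after all its children had reached their final sets. If $u$ has no children, take its first update.

Consider that update. For a child $c\notin T$, adding $(\{c\}\cup S(c))\setminus\{u\}$ lowers $H(u|T)$ by at least
$$MI(u;c\,|\,(T\cup S(c))\setminus\{u\})\ge\sigma,$$
by (a) applied to $c$. So Step 1 collects all children. Step 2 collects their other parents. By (b), Step 3 collects all parents of $u$. Then $T\supseteq MB(u)$, and Step 4 gives $S(u)=MB(u)$, a contradiction. □

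## References

1. E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. In *Proc. Conf. on Learning Theory*, 2023.
2. V. Auvray and L. Wehenkel. Learning inclusion-optimal chordal graphs. In *Proc. Conf. on Uncertainty in Artificial Intelligence*, 2008.
3. J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
4. G. Bresler. Efficiently learning Ising models on arbitrary graphs. In *Proc. ACM Symposium on Theory of Computing*, 2015.
5. G. Bresler, D. Gamarnik, and D. Shah. Structure learning of antiferromagnetic Ising models. In *Advances in Neural Information Processing Systems*, 2014.
6. G. Bresler, E. Mossel, and A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. arXiv:0712.1402.
7. D.M. Chickering and C. Meek. Finding optimal Bayesian networks. In *Proc. Conf. on Uncertainty in Artificial Intelligence*, 2002.
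8. G.F. Cooper and E. Herskovits. A Bayesian method for the induction of probabilistic networks from data. *Machine Learning*, 9:309–347, 1992.
9. V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 64(2), 2017.
10. L. Hamilton, F. Koehler, and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. In *Advances in Neural Information Processing Systems*, 2017.
11. J. Hu and Y. Xiang. Learning belief networks in domains with recursively embedded pseudo independent submodels. In *Proc. Conf. on Uncertainty in Artificial Intelligence*, pages 258–265, 1997.
12. N. Joshi, T. Misiakiewicz, and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622, 2024.
13. M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6):983–1006, 1998.
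14. A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *Proc. IEEE Symposium on Foundations of Computer Science*, 2017.
15. L.K. Lee, R. Krishnamoorthy, and N. Piatkowski. High-order Markov blanket discovery via a k-order relaxation of the faithfulness assumption. arXiv:2607.26357, 2026.
16. A. Marx, A. Gretton, and J.M. Mooij. A weaker faithfulness assumption based on triple interactions. In *Proc. Conf. on Uncertainty in Artificial Intelligence*, 2021.
17. E. Mossel, R. O'Donnell, and R.A. Servedio. Learning functions of k relevant variables. *J. Computer and System Sciences*, 69(3):421–434, 2004.
18. J. Pearl. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference.* Morgan Kaufmann, 1988.
19. G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 62(2), 2015.
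20. M.P. Wellman. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence*, 44(3):257–303, 1990.
21. Y. Xiang. A characterization of single-link search in learning belief networks. In *Proc. Pacific Rim Knowledge Acquisition Workshop*, 1998.
22. Y. Xiang, S.K.M. Wong, and N. Cercone. Critical remarks on single link search in learning belief networks. In *Proc. Conf. on Uncertainty in Artificial Intelligence*, 1996.
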